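# How Many States Does Truncated Variational EM Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated variational EM keeps $K$ latent states per data point and ranges from hard EM ($K=1$) to exact EM. We determine how large $K$ must be for the method to learn the data distribution. For mixtures of $C$ unit-covariance Gaussians in dimension $D$, with arbitrary weights and no separation, the worst-case error vanishes as $C$ and $D$ grow if and only if $\log K\gg\sqrt{\min\{D,\log C\}}$. In unrestricted dimension, the number of states needed to bring the free energy within $\epsilon$ of the true log-likelihood is
$$K=\exp\Big((4+o(1))\sqrt{\log C\,\log(1/\epsilon)}\Big)$$
for $\epsilon\to0$ with $\epsilon=C^{-o(1)}$. Fewer states than any power of $C$ therefore suffice, while polylogarithmically many do not. The guarantee holds for every model that cannot be improved by inserting one component. It rests on a result for arbitrary mixture models and arbitrary data: such models are nearly globally optimal, and greedy insertion reaches the same bound from every initialization.

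## 1 Introduction

Expectation maximization (EM; Dempster et al., 1977) averages over all latent states for every data point, and hard EM (Celeux and Govaert, 1992) uses only the most probable one. Lücke (2016) showed that both are boundary cases of truncated variational EM (TV-EM), which restricts each posterior to $K$ states and monotonically increases a simple lower bound of the log-likelihood. Small $K$ often works well (Hughes and Sudderth, 2016; Forster and Lücke, 2018), and the approach has been used to train Gaussian mixtures with billions of parameters (Salwig et al., 2025).

Monotonicity does not tell us whether the learned model is right. The usual justification is that the true posteriors concentrate on few states. For overlapping components this can fail badly, and a power of $C$ states may be needed to hold the posterior mass.

We show that this justification is not needed. Optimizing the truncated free energy leads to a model that has nearly the true density and sparse posteriors of its own. The required number of states is governed by the *fluctuation* of the true log-posterior, which can be much smaller than its mean, the posterior entropy.

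Sec. 2 states the problem and the main result, and Sec. 3 reviews related work. Sec. 4 analyzes the insertion of components. Sec. 5 derives the upper bounds and Sec. 6 the lower bounds. Sec. 7 gives applications, and Sec. 8 discusses the results.

## 2 Summary of the Results

### 2.1 Problem Description and Notation

Let $\{f_\nu\}$ be a family of positive probability densities. A model $\Theta=(w_j,\nu_j)_{j=1}^M$ has mixing proportions $w_j$ and density $p_\Theta=\sum_jw_jf_{\nu_j}$. By Lücke (2016, Props. 3 and 7), the free energy per data point after a full truncated E-step is
$$\mathcal F_K(\Theta)=\mathbb E\log p_{\Theta,K}(Y),\qquad p_{\Theta,K}(y)=\max_{|\mathcal K|\le K}\sum_{j\in\mathcal K}w_jf_{\nu_j}(y),\tag{1}$$
and TV-EM iterations never decrease it. The expectation is over the data distribution, which may be empirical. We assume that each $\log f_\nu(Y)$ is integrable. Note that $\int p_{\Theta,K}\le1$.

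If the data have density $p$, we define the *gap*
$$\mathcal G_K(\Theta)=\mathbb E\log p(Y)-\mathcal F_K(\Theta)=D_{\rm KL}(p,p_\Theta)+\mathbb E\log\frac{p_\Theta(Y)}{p_{\Theta,K}(Y)}.\tag{2}$$
The last term is the mean KL-divergence between the truncated and exact posteriors of $\Theta$. A small gap thus means that both the density and the truncated posteriors are accurate.

*Inserting* a component $\nu$ with weight $t\ge0$ gives the model $\Theta\oplus(t,\nu)$ with proportions $(w_1,\dots,w_M,t)/(1+t)$. We call $\Theta$ *stable against* a mixture if no insertion of a component of that mixture, with any weight, increases $\mathcal F_K$.

Throughout, $\ell=\log(eK)$, and $A$ is an absolute constant that may change between occurrences.

### 2.2 The Required Number of States

In parts (B) to (D) below, $p$ is a mixture of at most $C\ge2$ unit-covariance Gaussians in dimension at most $D$, and $m=\min\{D,\log C\}$.

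**Theorem**

**(A) Global optimality.** For any components and any data, if $\Theta$ is stable against $\Theta'$ and $K_0\le K$, then
$$\mathcal F_K(\Theta)\ge\mathcal F_{K_0}(\Theta')-\min\Big\{1,\tfrac32\sqrt{K_0/K}\Big\}.$$
TV-EM with greedy insertions approaches this bound geometrically from every initialization.

**(B) Sufficiency.** Models with at most $C$ components that are stable against $p$ exist. Every $\Theta$ that is stable against $p$ satisfies
$$\mathcal G_K(\Theta)\le\log(1+\sqrt m/\ell)+A.$$
For each $\epsilon>0$ there is a $B$ such that $\log K\ge B\sqrt m$ implies $\mathcal G_K(\Theta)\le\epsilon$.

**(C) Necessity.** For all $C,D$ there is a $p$ such that every Gaussian mixture $\Theta$, with any number of components and any diagonal covariances, satisfies
$$\mathcal G_K(\Theta)\ge\log(1+\sqrt m/\ell)-A.$$
Moreover, for each $B>0$ there is an $\epsilon>0$ such that the following holds for large $m$. If $\log K\le B\sqrt m$, then every such $\Theta$ whose free energy is within $B$ of the supremum has $\int|p_\Theta-p|\ge\epsilon$.

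**(D) The sharp constant.** Let the dimension be unrestricted, and let $C\to\infty$ and $\epsilon\to0$ with $\log(1/\epsilon)=o(\log C)$. Fix $\theta>0$.

- If $\log K\ge(4+\theta)\sqrt{\log C\log(1/\epsilon)}$, then eventually $\mathcal G_K(\Theta)\le\epsilon$ for every $p$ and every $\Theta$ stable against $p$.
- If $\log K\le(4-\theta)\sqrt{\log C\log(1/\epsilon)}$, then eventually there is a $p$ with $\mathcal G_K(\Theta)>\epsilon$ for every unit-covariance mixture $\Theta$ of any size.

Since stable models exist, the upper bounds also hold for global maximizers of $\mathcal F_K$ over models with $C$ or more components. Below the threshold, part (C) shows that even global maximizers learn a wrong density from infinitely many data points.

## 3 Guarantees for Sparse Posteriors and Related Work

Hard assignments have long been known to be biased (Bryant and Williamson, 1978; Lember and Koloydenko, 2008). Serov et al. (2026) quantify the bias of the estimated means for Gaussian mixtures.

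Hard EM with learned proportions is also a form of entropy-constrained quantization (Chou et al., 1989). For $K=1$, the strong functional representation lemma (Li and El Gamal, 2018) therefore bounds the optimal gap by $\log\log C+O(1)$. Flamich et al. (2026) characterize the corresponding coding rate up to an additive constant. For $n$ uses of a non-singular memoryless channel, the related redundancy is about $\frac12\log n$ (Sriramu and Wagner, 2024). These results concern a single state and give gaps that do not vanish. We know of no earlier determination of the $K$ at which the gap vanishes.

For exact EM, the likelihood is concave in the mixing measure, so a model that no insertion improves is globally optimal (Lindsay, 1983). Greedy mixture learning builds on this concavity (Li and Barron, 1999; Vlassis and Likas, 2002). The truncated free energy is not concave. In its place we sum the gains of several insertions, an idea familiar from submodular maximization and facility location (Nemhauser et al., 1978; Arya et al., 2004).

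Polyanskiy and Verdú (2014) used the Poincaré inequality to bound the variance of the information density of Gaussian channel codes. Their bound grows with dimension and signal power, whereas we need one that depends only on $C$. Our sharp constant uses the inequality of Ehrhard (1983) for level sets of a convex function, a device used earlier by, e.g., Paouris and Valettas (2018).

## 4 Optimization by Inserting Components

Upper and lower bounds will both use the function
$$\gamma(r)=\log\big(1+(r-1/K)_+\big)\ge0.$$
Since $\prod_j(1+a_j)\ge1+\sum_ja_j$ for $a_j\ge0$, any numbers $r_j\ge0$ and any set with $|\mathcal K|\le K_0\le K$ satisfy
$$\sum_j\gamma(r_j)\ \ge\ \log\Big(1-\frac{K_0}K+\sum_{j\in\mathcal K}r_j\Big).\tag{3}$$

**Proposition 1**

For all $\Theta$, $t$ and $\nu$,
$$\mathcal F_K(\Theta\oplus(t,\nu))-\mathcal F_K(\Theta)\ \ge\ \mathbb E\,\gamma\Big(\frac{tf_\nu(Y)}{p_{\Theta,K}(Y)}\Big)-t.\tag{4}$$
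Furthermore, if the components of a mixture $\Theta'$ are held fixed, then $\mathcal F_K$ attains a maximum over their proportions, and the maximizer is stable against $\Theta'$.

**Proof**

Pad the optimal set in (1) with zero terms until it has $K$ terms. The smallest is at most $p_{\Theta,K}/K$. We may keep it or replace it by $tf_\nu$, so the new truncated density is at least
$$\frac{p_{\Theta,K}+(tf_\nu-p_{\Theta,K}/K)_+}{1+t}.$$
This and $\log(1+t)\le t$ give (4).

For $M$ fixed components, $M^{-1}\min_jf_{\nu_j}\le p_{\Theta,K}\le\max_jf_{\nu_j}$. By dominated convergence, $\mathcal F_K$ is continuous on the simplex and has a maximizer. Merging two copies of a component never decreases $p_{\Theta,K}$. An improving insertion followed by a merge would thus contradict maximality. $\square$

> **Algorithm 1: TV-EM with greedy insertions**
>
> Start from any $\Theta_0$. For $T=1,2,\dots$:
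> 1. Choose $t\in[0,1]$ and $\nu$ to maximize $\mathcal F_K(\Theta_{T-1}\oplus(t,\nu))$.
> 2. Apply any number of TV-EM iterations to the result to obtain $\Theta_T$.

We assume that the maximum in step 1 is attained, as it is for a finite family or for Gaussians with means in a closed ball.

**Proposition 2**

Let $\Theta'=(w'_j,\nu'_j)_{j=1}^M$, let $K_0\le K$ and $\eta=\sqrt{K_0/K}$, and put
$$d(\Theta)=\mathcal F_{K_0}(\Theta')-\mathcal F_K(\Theta)-\min\{1,\tfrac32\eta\}.$$
Then $d(\Theta)\le0$ if $\Theta$ is stable against $\Theta'$, and Alg. 1 satisfies $d(\Theta_T)\le e^{-\eta T/M}d(\Theta_0)_+$.

**Proof**

Let $\rho=p_{\Theta',K_0}/p_{\Theta,K}$. Apply (3) with the optimal set of $\Theta'$, and then use the concavity of the logarithm:
$$\sum_j\gamma\Big(\frac{\eta w'_jf_{\nu'_j}}{p_{\Theta,K}}\Big)\ge\log\big((1-\eta)(1+\eta)+\eta\rho\big)\ge(1-\eta)\log(1+\eta)+\eta\log\rho.$$
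By (4), the gains of the $M$ separate insertions $(\eta w'_j,\nu'_j)$ sum to at least
$$\eta\Big(\mathbb E\log\rho-1+\frac{1-\eta}{\eta}\log(1+\eta)\Big)\ \ge\ \eta\,d(\Theta),$$
where we used $\log(1+\eta)\ge\eta-\eta^2/2\ge0$. One insertion therefore gains at least $\eta\,d(\Theta)/M$. Both claims follow, since no step of Alg. 1 decreases $\mathcal F_K$. $\square$

This proves part (A).

## 5 The Gap of Stable Models

### 5.1 A Bound for General Mixtures

Let $p=\sum_c\pi_cf_c$ with $\pi_c>0$, and let $(c,Y)$ be generated by this mixture. Define
$$X=-\log p(c\,|\,Y),\qquad S^2=\mathbb E\,\mathrm{Var}(X\,|\,c).$$
An inserted component is used efficiently where its joint probability is between $1/K$ and $1$ times the density. Its weight shifts the logarithm of this ratio but does not change the spread. This suggests comparing $S$ with $\log K$.

**Proposition 3**

If $\Theta$ is stable against $p$, then
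$$\mathcal G_K(\Theta)\le\log(1+S/\ell)+A.\tag{5}$$
Further, let $u_c$ be any real numbers, let $s=e^{u_c-X}$, and let $\delta\in(0,1]$ satisfy
$$\mathbb E\min\Big\{1,\ s+\frac1{Ks}\Big\}\le\delta.\tag{6}$$
Then
$$\mathcal G_K(\Theta)\le A\,\delta\log\frac{e(1+S/\ell)}{\delta}.\tag{7}$$

**Proof**

Write $\lambda=p(Y)/p_{\Theta,K}(Y)$ and $\mathcal G=\mathbb E\log\lambda\in[0,\infty)$. Apply (4) to $f_c$ with $t=\pi_ce^{u_c}$. Since $tf_c/p=s$, stability gives $\int p\,\gamma(\lambda s)\le t$. Substituting $p=tf_c/s$ and averaging over $c$ yields
$$\mathbb E\big[\gamma(\lambda s)/s\big]\le1\qquad\text{for every choice of the }u_c.\tag{8}$$

*A moment bound.* For $r\in[2/K,2e]$ we have $\gamma(r)\ge\log(1+r/2)\ge r/5$. Put $V=X-\mathbb E[X|c]-\log\lambda$, so that $\log(\lambda s)=u_c-\mathbb E[X|c]-V$. For suitable $u_c$, Eqn. 8 gives
$$\mathbb E\big[\lambda\,\mathbf 1\{V\in I\}\big]\le5$$
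for every interval $I$ of length $\ell$. Let $b=\ell+\mathbb E|V|$. Summing over consecutive intervals,
$$\mathbb E\frac{\lambda}{(1+|V|/b)^2}\le10\sum_{i\ge0}(1+i\ell/b)^{-2}\le\frac{20\,b}\ell.$$
Since $\mathbb E(1+|V|/b)\le2$, Hölder's inequality shows that
$$\Lambda:=(\mathbb E\lambda^{1/3})^3\le80\,b/\ell<\infty.$$
By Jensen's inequality, $\mathcal G\le\log\Lambda$. From $\mathbb E[1/\lambda]\le1$ and $\log z\le z/e$ we get $\mathbb E|\log\lambda|\le\mathcal G+1$, so $\mathbb E|V|\le S+\mathcal G+1$. Hence
$$\Lambda\le80\,(2+S/\ell+\log\Lambda).$$
As $80\log\Lambda\le\Lambda/2+A$, it follows that $\Lambda\le A(1+S/\ell)$. This proves (5).

*The small gap.* Let $\mathcal B$ be the event $s+1/(Ks)>1$. Outside $\mathcal B$ we have $1/K<s<1$. Concavity and $\log z\ge1-1/z$ then give
$$\gamma(\lambda s)\ge\log\Big(1-\frac1K+\lambda s\Big)\ge s\log\lambda+(1-s)\log\frac{1-1/K}{1-s}\ge s\log\lambda+(1-s)\Big(s-\frac1K\Big).$$
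Thus $\log\lambda+1-\gamma(\lambda s)/s$ is at most $s+1/(Ks)$ outside $\mathcal B$, and at most $1+\log\lambda$ on $\mathcal B$. By (8) and (6),
$$\mathcal G\le\delta+\mathbb E[\mathbf 1_{\mathcal B}\log\lambda].$$
With $\beta=\mathbb P(\mathcal B)\le\delta$, Jensen's inequality on $\mathcal B$ bounds the last term by
$$3\beta\log(\Lambda^{1/3}/\beta)\le\delta\log\Lambda+3\delta\log(e/\delta).$$
This proves (7). $\square$

**Corollary 1**

For each $\epsilon>0$ there is a $B$ such that, if $\log K\ge B(1+S)$, every $\Theta$ stable against $p$ has $\mathcal G_K(\Theta)\le\epsilon$.

**Proof**

Take $u_c=\mathbb E[X|c]-\frac12\log K$. If $|X-\mathbb E[X|c]|\le\frac14\log K$, then $s+1/(Ks)\le2K^{-1/4}$. By Chebyshev's inequality, (6) holds with $\delta=16S^2/\log^2K+2K^{-1/4}$. Now apply (7). $\square$

### 5.2 Gaussian Mixtures

Now let $f_c=\mathcal N(\mu_c,I)$. The mean of $X$ can be as large as $\log C$, but its standard deviation is much smaller.

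**Proposition 4**

For all means and proportions, $S^2\le\min\{D,\,4\log C\}$.

**Proof**

Let $\bar\mu(y)$ be the posterior mean of $\mu_c$. The gradient of $X$ in $y$ is $\bar\mu(y)-\mu_c$, so the Gaussian Poincaré inequality gives $S^2\le\mathbb E|\mu_c-\bar\mu(Y)|^2$. This is at most $\mathbb E|\mu_c-Y|^2\le D$, because the posterior mean minimizes the squared error.

Let $c'$ be a second, conditionally independent draw from the posterior. The joint density of $(c,c',Y)$ is $\pi_cf_c\pi_{c'}f_{c'}/p\le\sqrt{\pi_c\pi_{c'}f_cf_{c'}}$. Jensen's inequality and $(\sum_c\sqrt{\pi_c})^2\le C$ therefore show, for any components and any functions $J_{cc'}$, that
$$\int\sqrt{f_cf_{c'}}\;e^{J_{cc'}}\le1\ \text{ for all }c,c'\quad\Longrightarrow\quad\mathbb E\,J_{cc'}(Y)\le\log C.\tag{9}$$
For our Gaussians we may take $J_{cc'}=|\mu_c-\mu_{c'}|^2/8$. Hence
$$\mathbb E|\mu_c-\bar\mu(Y)|^2=\tfrac12\mathbb E|\mu_c-\mu_{c'}|^2\le4\log C.\qquad\square$$

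Props. 1, 3 and 4 with Corollary 1 prove part (B). The sharp constant requires the tails of $X$. We use Ehrhard's inequality. It states that, for the standard Gaussian measure $\Gamma$, convex sets $U_0,U_1$ and $t\in[0,1]$,
$$\Phi^{-1}\big(\Gamma(tU_1+(1-t)U_0)\big)\ge t\,\Phi^{-1}(\Gamma(U_1))+(1-t)\,\Phi^{-1}(\Gamma(U_0)),$$
where $\Phi$ is the normal distribution function.

**Proposition 5**

Let $L=\log C$ and $E=(\log\min\{K,C\})^2/(16L)$. There are $u_c$ for which the left side of (6) is at most $2(1+2\sqrt{2E})\,e^{-E}$.

**Proof**

Put $x_0=\sqrt{2E}$ and $R=\sqrt{2(L+E)}$. Since $E\le L/16$, we have $x_0\le R/4$. We show that component $c$ contributes at most
$$\max\{\pi_c,1/C\}\,(1+2x_0)\,e^{-E}\tag{10}$$
to the expectation, which proves the claim by summation.

Let $L_c=\max\{L,\log(1/\pi_c)\}$. If $L_c>L+E$, then (10) exceeds $\pi_c$ and nothing is to be shown. Otherwise set $x=\sqrt{R^2-2L_c}\le x_0$ and $a=R-x$. Then
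$$a\ge3x,\qquad L_c=\frac{a^2}2+ax,\qquad 2ax\le2(R-x_0)x_0\le4\sqrt{LE}\le\log K.\tag{11}$$

Given $c$, we have $X=h(Z)$ for a standard Gaussian vector $Z$, where
$$h(z)=\log\sum_j\frac{\pi_j}{\pi_c}\exp\Big(\langle z,\mu_j-\mu_c\rangle-\tfrac12|\mu_j-\mu_c|^2\Big).$$
This function is convex and nonnegative, and $\mathbb Ee^{h(Z)}=1/\pi_c$. Let $\psi(z)$ be the $\Phi(z)$-quantile of $h(Z)$. Then $\psi$ is nonnegative and nondecreasing, and $h(Z)$ has the law of $\psi(Z_1)$. Ehrhard's inequality for the sublevel sets of $h$ shows that $\psi$ is convex.

Bounding $\psi$ from below by a supporting line at $a$, of slope $\kappa$, gives
$$L_c\ge\log\mathbb Ee^{\psi(Z_1)}\ge\psi(a)-\kappa a+\kappa^2/2\ge\psi(a)-a^2/2.$$
Hence $\psi(a)\le a(a+x)$. We claim that
$$\psi(z)-\psi(z')+x^2-\frac{z^2+z'^2}2\le2ax\qquad\text{for all }z,z'\in[-x,x].\tag{12}$$
For $z\le z'$ the left side is at most $x^2$. For $z>z'$, convexity and $\psi(z')\ge0$ bound it by
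$$a(a+x)\frac{z-z'}{a-z'}+x^2-\frac{z^2+z'^2}2.$$
The derivative in $z$ is at least $a-x>0$, so we may take $z=x$. The expression is then concave in $z'$, and its derivative at $z'=-x$ is $x-a(a-x)/(a+x)\le x-a/2<0$. The maximum is thus at $z'=-x$ and equals $2ax$. This proves (12).

Choose $u_c=\min_{|z'|\le x}\{\psi(z')-(x^2-z'^2)/2\}$. By (11) and (12), both $e^{u_c-\psi(z)}$ and $e^{\psi(z)-u_c}/K$ are at most $e^{(z^2-x^2)/2}$ for $|z|\le x$. The conditional expectation in (6) is therefore at most
$$\mathbb P(|Z_1|>x)+\frac{4x}{\sqrt{2\pi}}e^{-x^2/2}\le(1+2x)e^{-x^2/2}.$$
Finally, $\pi_ce^{-x^2/2}=\pi_ce^{L_c-L-E}=\max\{\pi_c,1/C\}e^{-E}$, which gives (10). $\square$

Under the first hypothesis of part (D), eventually $E\ge(1+\theta/4)^2\log(1/\epsilon)$, and $S/\ell\to0$. Prop. 5 and Eqn. 7 then give $\mathcal G_K(\Theta)\le e^{-(1-o(1))E}\le\epsilon$. This proves the first half of (D).

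## 6 Lower Bounds on the Gap

A lower bound must hold against all models, including those whose components are unrelated to the true ones. Eqn. 3 reduces this to a property of a single component. For a model $\Theta$, let $W_j$ denote $\log(w_jf_{\nu_j}(Y)/p(Y))$ with $Y\sim f_{\nu_j}$, omitting components of weight zero.

**Proposition 6**

For $\tau>0$ let $\omega_j=\sup_{u\ge\log(\tau/K)}\mathbb P(W_j\in[u,u+1])$. Then
$$\mathcal G_K(\Theta)\ge\log\frac1\tau-\frac{4\ell}\tau\sum_jw_j\omega_j.$$

**Proof**

Eqn. 3 with $K_0=K$ gives $\log(p_{\Theta,K}/(\tau p))\le\sum_j\gamma(w_jf_{\nu_j}/(\tau p))$. Integrating against $p$,
$$-\mathcal G_K(\Theta)-\log\tau\le\frac1\tau\sum_jw_j\,\mathbb E\frac{\gamma(r_j)}{r_j},\qquad r_j=e^{W_j}/\tau.$$
The ratio $\gamma(r)/r$ vanishes for $r\le1/K$ and is at most $\min\{1,r^{-1/2}\}$. Covering the range of $\log r_j$ by unit intervals bounds the $j$-th expectation by $\omega_j(\ell+\sum_{i\ge0}e^{-i/2})\le4\ell\omega_j$. $\square$

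**Proposition 7**

Let $p$ be the uniform mixture of the $2^H$ Gaussians $\mathcal N(\mu,I)$ with $\mu\in\{-1,1\}^H$. Every Gaussian mixture $\Theta$ with diagonal covariances satisfies
$$\mathcal G_K(\Theta)\ge\log(\sqrt H/\ell)-A.$$
For each $B>0$ there is an $\epsilon>0$ such that, for large $H$, the conditions $\ell\le B\sqrt H$ and $\mathcal G_K(\Theta)\le\log(\sqrt H/\ell)+B$ imply $\int|p_\Theta-p|\ge\epsilon$.

**Proof**

Each $W_j$ is a sum of $H$ independent terms. Appendix A proves two facts, uniformly over all weights, means and diagonal covariances:

1. $\mathbb P(W_j\in[u,u+1])\le A/\sqrt H$ for all $u$.
2. For all $B',\theta>0$ there is an $\epsilon'>0$ such that, for large $H$, the condition $\mathbb P(W_j>1)\le\epsilon'$ implies $\mathbb P(W_j\in[u,u+1])\le\theta/\sqrt H$ for all $u\ge-B'\sqrt H$.

Fact 1 and Prop. 6 with $\tau=\ell/\sqrt H$ give the first claim.

For the second, take $\tau=e^{-B-2}\ell/\sqrt H$ and $\theta=e^{-B-2}/4$. Prop. 6 and the assumed bound on the gap force
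$$\sqrt H\sum_jw_j\omega_j\ge2\theta.$$
For large $H$ we have $\log(\tau/K)\ge-(B+1)\sqrt H$. Take $\epsilon'$ from fact 2 with $B'=B+1$. Components with $\mathbb P(W_j>1)\le\epsilon'$ contribute at most $\theta$ to the left side. By fact 1, the others have total weight at least $\theta/A$. Consequently,
$$\frac{\epsilon'\theta}A\le\sum_jw_j\,\mathbb P(W_j>1)\le\int_{\{p_\Theta>2p\}}p_\Theta\le2\int|p_\Theta-p|.\qquad\square$$

To obtain part (C), take $H=\lfloor m\rfloor$, so that $H\le D$ and $2^H\le C$. Prop. 7 and $\mathcal G_K\ge0$ give its first statement, which is trivial for $m<1$. For the second, let $\log K\le B\sqrt m$. By part (B), a model within $B$ of the supremum has gap at most $\log(\sqrt H/\ell)+O_B(1)$, so Prop. 7 applies with a larger constant.

The sharp constant requires a different mixture, with weak signals spread over many coordinates.

**Proposition 8**

Fix $\alpha\in(0,1)$, and let $C$ and $\epsilon$ be as in part (D). There is a $C$-component mixture $p$ in dimension $\lfloor2\log C/\alpha\rfloor$ such that $\mathcal G_K(\Theta)\le\epsilon$, for any unit-covariance mixture $\Theta$, implies
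$$\log K\ge\Big(\frac{4\sqrt{1-\alpha}}{1+\alpha}-o(1)\Big)\sqrt{\log C\,\log(1/\epsilon)}.$$

The proof is in Appendix B. Taking $\alpha$ small gives the second half of (D) and completes the proof of the Theorem.

## 7 Applications of the Results

### 7.1 Learning from Finitely Many Data Points

Prop. 2 holds for empirical distributions, so it carries the population bounds over to an algorithm run on samples. Write $\mathrm{hel}^2(p,q)=2-2\int\sqrt{pq}$. Let $\Delta_K$ be the smallest gap obtainable by changing the proportions of the true components. By Prop. 1, it obeys the upper bounds in (B) and (D).

**Proposition 9**

Let the true and fitted components be unit-covariance Gaussians with means of norm at most $R\ge2$, and let the data be $N$ independent draws from $p$.

1. A maximizer $\hat\Theta$ of the empirical $\mathcal F_K$ over $C$-component models satisfies
$$\mathbb E\,\mathrm{hel}^2(p,p_{\hat\Theta})\le2\Delta_K+A\,\frac{CD\log(NCDR)}N.$$
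2. Let $K_0\le K$ and $\eta=\sqrt{K_0/K}$. Run Alg. 1 from any single component for $T=\lceil(C/\eta)\log(2R(\sqrt D+2R)/\eta)\rceil$ steps. Then
$$\mathbb E\,\mathrm{hel}^2(p,p_{\Theta_T})\le2\Delta_{K_0}+5\eta+A\,\frac{TD\log(NTDR)}N.$$

The proof is in Appendix C. Choosing $\eta\approx\epsilon$ adds only $2\log(1/\epsilon)$ to $\log K$, which is of lower order in part (D). With enough data, Alg. 1 thus reaches error $O(\epsilon)$ with the constant $4$ unchanged.

### 7.2 Other Mixture Models

Corollary 1 needs only a bound on $S$. Such a bound also holds for other families to which TV-EM is commonly applied.

**Proposition 10**

For Gaussian components with covariances $\Sigma_c\preceq\rho\,\Sigma_{c'}$ for all $c,c'$, we have $S^2\le32\rho\log C$. For product Poisson components with positive rates $\theta_{cd}\le\rho\,\theta_{c'd}$ for all $c,c',d$, we have $S^2\le8\rho\log C$.

The proof is in Appendix D. In both cases, $\exp(O_\epsilon(\sqrt{\rho\log C}))$ states give gap at most $\epsilon$ in every dimension.

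### 7.3 Multiple-Cause Models and Hard EM

A model with $H$ binary latents, any decoder and unit Gaussian noise is a mixture with $C=2^H$. If the fitted prior is unrestricted, $2^{O_\epsilon(\sqrt H)}$ states therefore suffice for gap $\epsilon$. The mixture of Prop. 7 is a linear model of this kind, so the order $\sqrt H$ cannot be improved.

The same example shows why learning the prior matters. At the true parameters, the gap is at least
$$H\,\mathbb E\log(1+e^{-2|Y_1|})-\log K,$$
because $p_{\Theta,K}\le Kp_{\Theta,1}$. These parameters need $2^{\Omega(H)}$ states.

For hard EM, parts (B) and (C) give a worst-case optimal gap of $\frac12\log(1+m)+O(1)$. In high dimension this is $\frac12\log\log C+O(1)$.

## 8 Discussion

**Relation to exact EM.** Above the threshold, TV-EM approximately retains two properties of maximum likelihood: its optimum recovers the density, and the absence of an improving insertion certifies optimality. We do not claim that it recovers the parameters. As Sec. 7.3 shows, a good model may have to differ substantially from the true one.

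**Relation to efficient algorithms.** The number $K$ determines the memory per data point and the cost of the M-step. Our results do not bound the cost of finding the best $K$ states, which Forster and Lücke (2018) and Salwig et al. (2025) address with partial E-steps. Alg. 1 also increases the number of components, and its insertion step is a nonconvex search over one component. Prop. 9 bounds the number of these searches and is not a polynomial-time guarantee.

**Outlook and Conclusion.** For Gaussian mixtures, the transition from the behavior of hard EM to that of exact EM takes place at $\log K\asymp\sqrt{\min\{D,\log C\}}$. Parts (B) to (D) assume that the data come from the mixture family, and the lower bounds do not cover fitted models with full covariances. Inside the transition window, we determine the gap only up to an additive constant. Its exact limit there remains open, as does the exact error exponent when $K$ is a fixed power of $C$.

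## Appendix

### Appendix A: The Two Facts Used in Proposition 7

Let $Q(U,t)=\sup_u\mathbb P(U\in[u,u+t])$. We use the following case of Kesten's (1969) inequality. If $\xi_1,\dots,\xi_n$ are independent and $Q(\xi_i,t)\le q\le\frac12$ for all $i$, then
$$Q\Big(\sum_i\xi_i,\,t\Big)\le Aq/\sqrt n.\tag{13}$$

Each coordinate of $p$ has density proportional to $e^{-y^2/2}\cosh y$. Up to a constant, a fitted coordinate with mean $\nu$ and variance $\sigma^2$ therefore contributes $\xi(Z)$ to $W=W_j$, where $Z$ is standard normal and
$$\xi(z)=\tfrac12(\sigma^2-1)z^2+\nu\sigma z-\log\frac{\cosh(\nu+\sigma z)}{\cosh\nu}.$$
Call $v=1+\sigma^2+|\nu|\sigma$ the size of the coordinate. The last term of $\xi$ is at most $\sigma|z|$ in absolute value, so $|\xi(z)|\le v(z^2+2|z|)$. We claim that
$$\lim_{t\to0}\ \sup_{\nu,\sigma}Q(\xi(Z),tv)=0.\tag{14}$$

Every sequence of parameters has a subsequence along which $\xi/v$ converges pointwise in one of three ways.

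- If $v\to\infty$, then $\sigma/v\to0$, and the limit is $a_2z^2+a_1z$ with $2a_2+|a_1|=1$.
- If $v$ is bounded and $\sigma\to0$, the limit is a quadratic with negative leading coefficient.
- Otherwise $(\nu,\sigma)$ converges with $\sigma>0$. The limit is nonconstant because $\log\cosh$ is not a polynomial.

In each case the limit is a nonconstant real-analytic function, so its value at $Z$ has no atoms. The distribution functions then converge uniformly, which proves (14).

**Fact 1.** By (14) and $v\ge1$, there is an absolute $t_0>0$ with $Q(\xi(Z),t_0)\le\frac12$. By (13), any sum $U$ of $n$ coordinate terms has $Q(U,1)\le A/\sqrt n$. Each term also has variance at least $t_0^2/8$.

**Fact 2.** By (13) and (14), we can choose $v_1$ so large that $Q(W,1)\le\theta/\sqrt H$ whenever at least half of the coordinates have size greater than $v_1$.

In the remaining case, take two disjoint groups of $\lfloor H/4\rfloor$ coordinates of size at most $v_1$. Let $U_1,U_2$ be their centered sums and put $V=W-U_1-U_2$. These three variables are independent. Fix $b>0$ and let $b'=B'+2b$. The summands of $U_1+U_2$ have variances bounded below and third absolute moments bounded above. By the Berry–Esseen theorem, there is a $\beta>0$ with
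$$\mathbb P(U_1+U_2>b'\sqrt H+1)\ge\beta$$
for large $H$. Thus $\mathbb P(W>1)\le\epsilon'$ implies $\mathbb P(V\ge-b'\sqrt H)\le\epsilon'/\beta$.

If $W\in[u,u+1]$ with $u\ge-B'\sqrt H$, then $V\ge-b'\sqrt H$, or $U_1>b\sqrt H$, or $U_2>b\sqrt H$. For each event, condition on everything except a $U_i$ that the event does not involve. The bound on $Q(U_i,1)$ and Chebyshev's inequality give
$$\mathbb P(W\in[u,u+1])\le\frac A{\sqrt H}\Big(\frac{\epsilon'}\beta+\frac{v_1^2}{b^2}\Big).$$
Choose first $b$ large and then $\epsilon'$ small. $\square$

### Appendix B: Proof of Proposition 8

Let $D=\lfloor2\log C/\alpha\rfloor$, $f_\nu=\mathcal N(\nu,I)$ and $g=\mathcal N(0,(1+\alpha)I)$.

**The mixture.** We use the soft covering argument of Wyner (1975) and Han and Verdú (1993). Draw $C$ means independently from $\mathcal N(0,\alpha I)$ and let $p$ be their uniform mixture, so that $\mathbb Ep=g$. For such a mean $\mu$ and $Y\sim f_\mu$, the variable $\imath=\log(f_\mu(Y)/g(Y))$ is a sum of $D$ i.i.d. terms. They have mean $\frac12\log(1+\alpha)$ and finite exponential moments near zero.

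Fix $\tau$ strictly between $\frac12\log(1+\alpha)$ and $\alpha/2$, and split each $f_\mu$ according to whether $f_\mu\le e^{\tau D}g$. The average of the lower parts has pointwise variance at most $e^{\tau D}g^2/C$. Hence
$$\mathbb E\int|p-g|\le\sqrt{e^{\tau D}/C}+2\,\mathbb P(\imath>\tau D).$$
Both terms are exponentially small in $D$. Since $\log(1/\epsilon)=o(D)$, we can eventually fix $p$ with $\mathrm{hel}^2(p,g)\le\int|p-g|\le\epsilon$.

**Consequences of a small gap.** Suppose $\mathcal G_K(\Theta)\le\epsilon$ and write $\tilde p=p_{\Theta,K}$. From $\log z\le2(\sqrt z-1)$ we get $\mathrm{hel}^2(p,\tilde p)\le\epsilon$. Place the missing mass of $\tilde p$ at an extra point. The triangle inequality then gives
$$\mathrm{hel}^2(g,\tilde p)=\int(\sqrt g-\sqrt{\tilde p})^2+1-\int\tilde p\le4\epsilon.\tag{15}$$
Generate $(j,Y)$ from $\Theta$. Put $r=w_jf_{\nu_j}(Y)/g(Y)$, and let $\mathcal K$ be the optimal set at $Y$. Then
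$$\mathbb P(j\notin\mathcal K)=1-\int\tilde p,\qquad\mathbb P(j\in\mathcal K,\ r<\epsilon/K)\le\epsilon,$$
$$\mathbb P(j\in\mathcal K,\ r>4)\le\int_{\{\tilde p>4g\}}\tilde p\le4\int(\sqrt g-\sqrt{\tilde p})^2.$$
By (15), $\mathbb P(r\notin[\epsilon/K,4])\le17\epsilon$.

The event $|Y|^2\ge(1+\alpha-\alpha^2/2)D$ has probability $1-o(1)$ under $g$, and by (15) also under $p_\Theta$. By Chebyshev's inequality, it has probability $o(1)$ under $f_\nu$, uniformly over $|\nu|^2\le(1-\alpha)\alpha D$. The components with $|\nu_j|^2>(1-\alpha)\alpha D$ thus eventually have total weight at least $\frac12$. One of them, with mean $\nu$, satisfies $\mathbb P(r\notin[\epsilon/K,4]\mid j)\le34\epsilon$.

**The length of the window.** Write $Y=\nu+Z$, and let $Z_1$ be the coordinate of $Z$ along $\nu$. Then
$$\log r=V+\frac{|\nu|Z_1-\alpha Z_1^2/2}{1+\alpha},$$
with $V$ independent of $Z_1$. Fix a value of $V$ for which $r\notin[\epsilon/K,4]$ has conditional probability at most $34\epsilon$.

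Let $x=\sqrt{2\log(1/\epsilon)}$. Each of the intervals $\pm[x-2,x-1]$ has Gaussian probability at least $\epsilon e^{x-1/2}/\sqrt{2\pi}$, which eventually exceeds $34\epsilon$. Each thus contains a value of $Z_1$ for which $r\in[\epsilon/K,4]$. Subtracting the two values of $\log r$ gives
$$\log\frac{4K}\epsilon\ge\frac{2(x-2)(|\nu|-1)}{1+\alpha}.$$
The claim follows from $|\nu|^2\ge(2-o(1))(1-\alpha)\log C$ and $\log(1/\epsilon)=o(\sqrt{\log C\log(1/\epsilon)})$. $\square$

### Appendix C: Proof of Proposition 9

We use a standard covering argument (compare Barron and Cover, 1991). Let $\zeta^{-1}=N(\sqrt D+2R+1)$. Given a model $\Theta$ with at most $M$ components, round its means to a $\zeta$-net of the ball. Round its weights up to multiples of $\zeta/M$ and renormalize. The result $\bar\Theta$ lies in a fixed finite set $\mathcal M$ with $\log|\mathcal M|\le AMD\log(NMDR)$, and
$$\log p_\Theta(y)\le\log p_{\bar\Theta}(y)+\zeta(|y|+R+1).$$
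The last term has mean at most $1/N$ under both $p$ and $p_\Theta$. In particular, $\mathrm{hel}^2(p_\Theta,p_{\bar\Theta})\le D_{\rm KL}(p_\Theta,p_{\bar\Theta})\le1/N$.

Write $\mathbb E_N$ for the sample average. For each fixed $\bar\Theta$,
$$\mathbb E\exp\Big(\frac N2\Big[\mathrm{hel}^2(p,p_{\bar\Theta})-\mathbb E_N\log\frac p{p_{\bar\Theta}}\Big]\Big)\le1.$$
The expected maximum of the square bracket over $\mathcal M$ is therefore at most $2\log|\mathcal M|/N$. Using the triangle inequality and $p_{\hat\Theta}\ge p_{\hat\Theta,K}$, every estimator with at most $M$ components satisfies
$$\mathbb E\,\mathrm{hel}^2(p,p_{\hat\Theta})\le2\,\mathbb E\big[\mathbb E_N\log p-\mathcal F_K(\hat\Theta)\big]+\frac{4+4\log|\mathcal M|}N,\tag{16}$$
where $\mathcal F_K$ is the empirical free energy.

Let $\Theta^*_K$ attain $\Delta_K$. It does not depend on the sample. In part 1 we have $\mathcal F_K(\hat\Theta)\ge\mathcal F_K(\Theta_K^*)$, so the expectation on the right of (16) is at most $\Delta_K$.

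In part 2, apply Prop. 2 with $\Theta'=\Theta^*_{K_0}$. Any two components satisfy $\log(f_\nu/f_{\nu'})(y)\le2R(|y|+R)$, so $\mathbb E\,d(\Theta_0)_+\le2R(\sqrt D+2R)$. The expectation in (16) is thus at most $\Delta_{K_0}+\frac32\eta+\eta$, and we take $M=T+1$. $\square$

### Appendix D: Proof of Proposition 10

Let $c'$ be a second posterior draw, as in Prop. 4.

**Gaussian components.** Put $v=\nabla\log(f_{c'}/f_c)(Y)$, so that $\nabla X=\mathbb E[v\,|\,c,Y]$. The Poincaré and Jensen inequalities give $S^2\le\mathbb E[v^\top\Sigma_cv]$. This quadratic form is invariant under affine changes of coordinates.

For a fixed pair, choose coordinates in which $\sqrt{f_cf_{c'}}=e^{-\beta}\phi$, with $\phi$ the standard normal density. The precision matrices are then $I\pm G$ with $\|G\|<1$, and the linear terms of the log-densities are $\pm b^\top y$. Normalization gives
$$\beta=\tfrac12b^\top(I-G^2)^{-1}b-\tfrac14\log\det(I-G^2).$$
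Here $v=2Gy-2b$, so $|v|^2\le8|Gy|^2+8|b|^2$. Since $(I-G^2/2)^2\succeq I-G^2$,
$$\int\phi\,e^{|v|^2/32}\le e^{|b|^2/4}\det(I-G^2/2)^{-1/2}\le e^\beta.$$
The hypothesis reads $I-G\preceq\rho(I+G)$ and implies $\Sigma_c\preceq\rho I$. Hence (9) applies with $J_{cc'}=v^\top\Sigma_cv/(32\rho)$.

**Poisson components.** Raising $y_d$ by one changes $X$ by $\log(\bar\theta_d(y)/\theta_{cd})$, where $\bar\theta_d$ is the posterior mean rate. The Poisson Poincaré inequality, the bound $\log^2z\le(z-1)^2/z$ and Jensen's inequality give
$$S^2\le\sum_d\mathbb E\Big[\theta_{cd}\log^2\frac{\bar\theta_d}{\theta_{cd}}\Big]\le\sum_d\mathbb E\frac{(\theta_{c'd}-\theta_{cd})^2}{\theta_{c'd}}\le4\rho\sum_d\mathbb E\big(\sqrt{\theta_{cd}}-\sqrt{\theta_{c'd}}\big)^2.$$
Now apply (9) with $J_{cc'}=\frac12\sum_d(\sqrt{\theta_{cd}}-\sqrt{\theta_{c'd}})^2$. $\square$

## References

- Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K. and Pandit, V. (2004). Local search heuristics for k-median and facility location problems. *SIAM J. Comput.* 33.
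- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory* 37.
- Bryant, P. and Williamson, J. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65.
- Celeux, G. and Govaert, G. (1992). A classification EM algorithm for clustering and two stochastic versions. *Comput. Stat. Data Anal.* 14.
- Chou, P., Lookabaugh, T. and Gray, R. (1989). Entropy-constrained vector quantization. *IEEE Trans. Acoust. Speech Signal Process.* 37.
- Dempster, A., Laird, N. and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39.
- Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.
- Flamich, G., Hill, S., Alajaji, F. and Linder, T. (2026). Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279.
- Forster, D. and Lücke, J. (2018). Can clustering scale sublinearly with its clusters? *AISTATS*. arXiv:1711.03431.
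- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- Hughes, M. and Sudderth, E. (2016). Fast learning of clusters and topics via sparse posteriors. arXiv:1609.07521.
- Kesten, H. (1969). A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. *Math. Scand.* 25.
- Lember, J. and Koloydenko, A. (2008). The adjusted Viterbi training for hidden Markov models. *Bernoulli* 14.
- Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64.
- Li, J. and Barron, A. (1999). Mixture density estimation. *NIPS*.
- Lindsay, B. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.
- Lücke, J. (2016). Truncated variational expectation maximization. arXiv:1610.03113.
- Nemhauser, G., Wolsey, L. and Fisher, M. (1978). An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14.
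- Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46.
- Polyanskiy, Y. and Verdú, S. (2014). Empirical distribution of good channel codes with non-vanishing error probability. *IEEE Trans. Inf. Theory* 60.
- Salwig, S., Kahlke, T., Hirschberger, F., Forster, D. and Lücke, J. (2025). Sublinear variational optimization of Gaussian mixture models with millions to billions of parameters. arXiv:2501.12299.
- Serov, V., Balanov, A. and Bendory, T. (2026). The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.
- Sriramu, S. and Wagner, A. (2024). Optimal redundancy in exact channel synthesis. *ISIT*.
- Vlassis, N. and Likas, A. (2002). A greedy EM algorithm for Gaussian mixture learning. *Neural Process. Lett.* 15.
- Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.
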